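# A SHORT PROOF OF THE ORACLE PROPERTY OF THE ADAPTIVE LASSO FOR CURRENT STATUS DATA UNDER THE ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Wang [1] studied the adaptive Lasso for current status data under the additive hazards model with a fixed number of covariates. We give a short proof of the root-$n$ consistency, sparsity and asymptotic normality of their estimator. We keep their conditions on the tuning parameter and use the same properties of the unpenalized partial likelihood: an asymptotically normal score and a locally convergent information matrix with nonsingular limit. One inequality for the score leads to all three conclusions, for independent and dependent censoring together. We also prove the two likelihood properties under second moment and nonsingularity conditions. The limit law printed in [1] needs two corrections: to its mean when $\sqrt n\lambda_n$ has a positive limit, and to its covariance under dependent censoring. We prove the corrected law and show that both changes are necessary.

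**Keywords:** Additive hazards model; current status data; adaptive Lasso; oracle property

**2010 MR Subject Classification:** 62N02; 62F12; 62J07

## 1 Introduction

Current status data arise when each subject is examined once, so that one learns only whether the failure precedes the examination. Lin, Oakes and Ying [2] observed that, under the additive hazards model, such data give a counting process with a Cox type intensity. Zhang and Wang [1] added the adaptive Lasso penalty of Zou [3] to the resulting partial likelihood. Their main result, Theorem 3.2, is the oracle property of this estimator. It rests on the root-$n$ consistency in their Theorem 3.1.

There are several ways to prove results of this kind. The proof in [1] follows Fan and Li [4] and Zhang and Lu [5]. It expands the likelihood on a sphere to get the rate, expands it again to get sparsity, and expands the score on the true submodel to get normality. Zou [3] obtains the limit law from an epi-convergence theorem for a criterion whose limit takes infinite values, and then obtains sparsity from the Karush–Kuhn–Tucker (KKT) conditions. The witness method of Wainwright [6] analyses an auxiliary estimator on the true submodel and checks that it solves the full problem. For least squares, Amann and Schneider [7] give direct arguments for the rate and for sparsity, and use convergence of minimizers for the limit law.

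In this paper we show that one expansion is enough. By the KKT conditions, the score at the estimator cannot point strongly back towards the true parameter. By concavity, every point with this property is within $O_p(n^{-1/2})$ of the true parameter, so the score can be linearized there. The last rows of the linearized equation give sparsity, and the first rows give normality. No limit of the criterion function, argmin theorem, convexity lemma or auxiliary estimator is needed. The same lemma also handles the initial estimator.

The individual ideas have precedents. Multiplying the KKT conditions by the estimation error is the device of Huang et al. [8, Lemma 3.1]. Localization along rays by convexity is used by Hjort and Pollard [9, Lemma 2] and, for the score, by Nishiyama [10, Theorem 3.3], among others. Comparing a bounded score with a diverging threshold is Zou's argument for sparsity, and solving the active score equations is the last step in [1, 4, 5]. Our contribution is to reduce the proof to one elementary lemma and to correct the limit law.

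Section 2 sets out the notations and models. Section 3 contains the whole proof, starting from the likelihood properties that [1] takes from earlier work. Section 4 proves those properties under second moment and nonsingularity conditions. Section 5 shows why the statement in [1] has to be corrected, and Section 6 concludes.

## 2 Notations and Models

Let $(T_i,C_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $T_i$ is the failure time, $C_i$ is the monitoring time, and $Z_i(\cdot)$ is a left-continuous, locally bounded covariate process of fixed dimension $p$. We observe $C_i$, $Z_i$ and $\delta_i=I(T_i\ge C_i)$. Given the covariate path, $T_i$ has cumulative hazard

$$\Lambda_0(t)+\beta_0'Z_i^*(t),\qquad Z_i^*(t)=\int_0^tZ_i(s)\,ds. \tag{2.1}$$

As in [1], all cumulative hazards are integrals of hazard functions. Put $Y_i(t)=I(C_i\ge t)$, $N_i^c(t)=I(C_i\le t)$ and $N_i(t)=\delta_iN_i^c(t)$. Time integrals without limits run up to the longest follow-up time $\tau\le\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the order of symmetric matrices.

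For counting processes $N=(N_i)$ and covariate processes $X=(X_i)$, the log partial likelihood is

$$\ell(\theta;N,X)=\sum_{i=1}^n\int\Big\{\theta'X_i(t)-\log\sum_{j=1}^nY_j(t)e^{\theta'X_j(t)}\Big\}\,dN_i(t).$$

Let $m_n(t,\theta)$ and $v_n(t,\theta)$ be the mean and covariance matrix of $X_1(t),\dots,X_n(t)$ under weights proportional to $Y_i(t)e^{\theta'X_i(t)}$. Both are set to zero if nobody is at risk. With $\bar N=\sum_iN_i$, differentiation gives

$$\nabla\ell(\theta)=\sum_{i=1}^n\int\{X_i(t)-m_n(t,\theta)\}\,dN_i(t),\qquad-\nabla^2\ell(\theta)=\int v_n(t,\theta)\,d\bar N(t). \tag{2.2}$$

In particular, $\ell$ is concave.

### 2.1 Independent Censoring

Suppose that $C_i$ is independent of $(T_i,Z_i)$ and has cumulative hazard $\Lambda_c$. A subject examined at time $t$ has $\delta_i=1$ with conditional probability $e^{-\Lambda_0(t)-\beta_0'Z_i^*(t)}$. Hence, as observed in [2], $N_i$ has compensator

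$$\int_0^tY_i(s)e^{-\beta_0'Z_i^*(s)}\,dH_0(s),\qquad dH_0=e^{-\Lambda_0}d\Lambda_c. \tag{2.3}$$

The filtration is generated by the covariate paths and the histories of all $N_i$ and $N_i^c$. In this case we put $l(\beta)=\ell(\beta;N,-Z^*)$.

### 2.2 Dependent Censoring

Suppose instead that, given $Z_i$, the time $C_i$ is independent of $T_i$ and has hazard $e^{\gamma_0'Z_i(t)}d\Lambda_c(t)$. Then $N_i^c$ and $N_i$ have compensators

$$\int_0^tY_i(s)e^{\gamma_0'Z_i(s)}\,d\Lambda_c(s)\qquad\text{and}\qquad\int_0^tY_i(s)e^{-\beta_0'Z_i^*(s)+\gamma_0'Z_i(s)}\,dH_0(s). \tag{2.4}$$

Let $\hat\gamma$ maximize $\ell(\gamma;N^c,Z)$. In this case we put $l(\beta)=\ell\big((\beta,\hat\gamma);N,(-Z^*,Z)\big)$, where a pair denotes a stacked vector.

These two choices of $l$ are the functions $l_1$ and $l_2$ of [1]. Both are smooth and concave.

## 3 Adaptive Lasso Estimation and the Oracle Property

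Let $\tilde\beta$ maximize $l$. For a possibly random $\lambda_n\ge0$, the adaptive Lasso estimator $\hat\beta_n$ maximizes

$$Q(\beta)=l(\beta)-n\lambda_n\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|, \tag{3.1}$$

with $\beta_j$ held at zero if $\tilde\beta_j=0$. Any measurable choice of maximizers is allowed. Write $\beta_0=(\beta_{10}',\beta_{20}')'$, where $\beta_{10}$ consists of the $q$ nonzero components and $\beta_{20}=0$. Other vectors and matrices are partitioned in the same way.

Let $U=\nabla l$ and $\mathcal I=-n^{-1}\nabla^2l$. Besides concavity, we use two properties of the unpenalized likelihood.

**(A)** $W_n=n^{-1/2}U(\beta_0)\xrightarrow{d}N(0,\Gamma)$.

**(B)** There is a positive definite matrix $\Omega$ such that, for every fixed $K$,
$$\sup_{\|u\|\le K}\|\mathcal I(\beta_0+n^{-1/2}u)-\Omega\|\xrightarrow{p}0.$$

These are the facts that [1] takes from Andersen and Gill [11] and from [2], with (B) being the control of the Hessian behind its Taylor expansions. Neither involves the penalty. Under independent censoring $\Gamma=\Omega$. Under dependent censoring $\Omega$ and $\Gamma$ are the matrices $\Omega_\beta$ and $M(\beta_0)$ of [1]. Section 4 gives a direct verification.

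Define the rescaled score $G(u)=n^{-1/2}U(\beta_0+n^{-1/2}u)$.

**Lemma 3.1** Let $l$ be concave and twice continuously differentiable, and assume (A) and (B). Then $l$ attains its maximum with probability tending to 1. Moreover, suppose that random vectors $u_n$ satisfy $u_n'G(u_n)\ge-R_n\|u_n\|$ with probability tending to 1, where $R_n=O_p(1)$. Then

$$u_n=O_p(1)\qquad\text{and}\qquad G(u_n)=W_n-\Omega u_n+o_p(1). \tag{3.2}$$

**Proof** By the fundamental theorem of calculus,

$$G(u)=W_n-\int_0^1\mathcal I(\beta_0+n^{-1/2}su)\,u\,ds. \tag{3.3}$$

Let $2c$ be the smallest eigenvalue of $\Omega$, and fix $K>0$. The matrix in (3.3) is always nonnegative definite. By (B), with probability tending to 1 its eigenvalues are at least $c$ whenever $s\|u\|\le K$. On that event,

$$u'G(u)\le(\|W_n\|-cK)\|u\|\qquad\text{for all }\|u\|\ge K. \tag{3.4}$$

Hence $P(\|u_n\|\ge K)\le P(\|W_n\|+R_n\ge cK)+o(1)$, which gives $u_n=O_p(1)$. The expansion in (3.2) now follows from (3.3) and (B).

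If (3.4) holds and $\|W_n\|<cK$, then $l(\beta_0+n^{-1/2}u)$ decreases along every ray outside the ball $\|u\|\le K$, so it attains its maximum in that ball. Since $K$ is arbitrary, the first assertion follows. ∎

The score vanishes at $\tilde\beta$, so the lemma with $R_n=0$ gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$. The estimator $\hat\beta_n$ exists whenever $\tilde\beta$ does: either $\lambda_n=0$ and $\tilde\beta$ maximizes $Q$, or $Q(\beta)\to-\infty$ as $\|\beta\|\to\infty$. Put

$$\hat u=\sqrt n(\hat\beta_n-\beta_0),\qquad z=G(\hat u),\qquad w_j=\sqrt n\lambda_n/|\tilde\beta_j|,$$

with $w_j=\infty$ if $\tilde\beta_j=0$. The one-sided partial derivatives of $Q$ at its maximum give the KKT conditions

$$|z_j|\le w_j,\qquad\text{and}\qquad z_j=w_j\operatorname{sign}(\hat\beta_{n,j})\ \text{ if }\hat\beta_{n,j}\ne0. \tag{3.5}$$

**Theorem 3.1** Under either censoring scheme, assume (A), (B) and $\sqrt n\lambda_n=O_p(1)$. Then $\|\hat\beta_n-\beta_0\|=O_p(n^{-1/2})$, and

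$$z=W_n-\Omega\hat u+o_p(1). \tag{3.6}$$

**Proof** For $j>q$ we have $\hat u_j=\sqrt n\hat\beta_{n,j}$, so $\hat u_jz_j\ge0$ by (3.5). For $j\le q$ we have $|z_j|\le w_j=O_p(1)$, because $\tilde\beta_j\xrightarrow{p}\beta_{0,j}\ne0$. Thus $\hat u'z\ge-(w_1+\dots+w_q)\|\hat u\|$, and Lemma 3.1 applies. ∎

The oracle property can now be read from the two blocks of (3.6).

**Theorem 3.2** Under either censoring scheme, assume (A) and (B). Suppose that $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$ and $n\lambda_n\to\infty$ in probability, and let $b=(1/\beta_{0,1},\dots,1/\beta_{0,q})'$. Then:

(1) (Sparsity) $P(\hat\beta_{2n}=0)\to1$;

(2) (Asymptotic normality)
$$\sqrt n(\hat\beta_{1n}-\beta_{10})\xrightarrow{d}N\big(-\lambda_0\Omega_{11}^{-1}b,\ \Omega_{11}^{-1}\Gamma_{11}\Omega_{11}^{-1}\big). \tag{3.7}$$

In particular, the limit is centred when $\lambda_0=0$, and its covariance is $\Omega_{11}^{-1}$ under independent censoring.

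**Proof** (1) By Theorem 3.1, $z=O_p(1)$. For $j>q$ we have $\sqrt n\tilde\beta_j=O_p(1)$, so $w_j=n\lambda_n/|\sqrt n\tilde\beta_j|\xrightarrow{p}\infty$. By (3.5),
$$P(\hat\beta_{n,j}\ne0)\le P(|z_j|=w_j)\to0.$$

(2) For $j\le q$, both $\hat\beta_{n,j}$ and $\tilde\beta_j$ tend in probability to $\beta_{0,j}\ne0$, so (3.5) gives $z_j\xrightarrow{p}\lambda_0/\beta_{0,j}$. By part (1), the first $q$ rows of (3.6) therefore read

$$\Omega_{11}\sqrt n(\hat\beta_{1n}-\beta_{10})=W_{1n}-\lambda_0b+o_p(1). \tag{3.8}$$

Now (3.7) follows from (A) and Slutsky's theorem. ∎

**Remark** Lemma 3.1 also applies to $\beta_1\mapsto l(\beta_1,0)$, and shows that its maximizer satisfies (3.8) with $\lambda_0=0$. So when $\lambda_0=0$, the adaptive Lasso differs by $o_p(n^{-1/2})$ from the estimator that knows the true submodel. The proofs remain valid if the weights are formed from any other root-$n$ consistent estimator.

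## 4 Verification of the Likelihood Properties

This section concerns only the unpenalized likelihood, and a reader who accepts (A) and (B) from [2, 11], as [1] does, may skip it. The conclusions are classical, and the covariance formula for dependent censoring is due to [2].

We use two standard identities for counting processes with continuous compensators (see [12, Chapter 2]). If $N$ has compensator $A$, then $E\int f\,dN=E\int f\,dA$ for predictable $f\ge0$. If $M$ and $\tilde M$ are the compensated versions of $N$ and $\tilde N$, and $f,g$ are predictable with $E\int f^2dN$ and $E\int g^2d\tilde N$ finite, then the two integrals below have mean zero and

$$E\Big(\int f\,dM\int g\,d\tilde M\Big)=E\sum_tf(t)g(t)\,\Delta N(t)\,\Delta\tilde N(t). \tag{4.1}$$

Each of the three compensators in (2.3) and (2.4) has the form $\int_0^tr_i\,dH$ with $r_i=Y_ie^{\theta_0'X_i}$. Consider any one of them. For the next lemma, let $N_i$ denote its counting process, $M_i$ its martingale and $\ell$ its log partial likelihood. Assume

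$$E\sup_{t\le C_1\wedge\tau}\|X_1(t)\|^2<\infty. \tag{4.2}$$

Since $N_1$ jumps at most once,

$$\int E\{r_1(1+\|X_1\|^2)\}\,dH=E\int(1+\|X_1\|^2)\,dN_1<\infty. \tag{4.3}$$

For $H$-almost every $t$ we may therefore define
$$m=\frac{E(r_1X_1)}{Er_1},\qquad v=\frac{E\{r_1(X_1-m)(X_1-m)'\}}{Er_1},$$
with $0/0=0$. By (4.1), the independent and identically distributed vectors $\xi_i=\int(X_i-m)\,dM_i$ have mean zero and covariance $\Sigma=\int v\,Er_1\,dH$.

**Lemma 4.1** Under (4.2), $n^{-1/2}\nabla\ell(\theta_0)=n^{-1/2}\sum_i\xi_i+o_p(1)$. Moreover, for every fixed $K$, the matrix $J(\theta)=-n^{-1}\nabla^2\ell(\theta)$ tends to $\Sigma$ in probability, uniformly on $\|\theta-\theta_0\|\le Kn^{-1/2}$.

**Proof** Evaluate $m_n$ and $v_n$ at $\theta_0$, and put $\bar r=n^{-1}\sum_ir_i$. Since $\|v_n\|\le\operatorname{tr}v_n$,

$$d_n:=\bar r\,\big(\|m_n-m\|^2+\|v_n-v\|\big)\le\frac1n\sum_{i=1}^nr_i\big(\|X_i-m\|^2+\|v\|\big).$$

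For $H$-almost every $t$, the strong law gives $d_n(t)\to0$ almost surely. The right side is an average of identically distributed integrable variables, so it is uniformly integrable, and $Ed_n(t)\to0$. Its mean is at most $2E(r_1\|X_1\|^2)$. Hence (4.3) and dominated convergence give $\varepsilon_n:=\int Ed_n\,dH\to0$.

Put $\bar M=\sum_iM_i$. From (2.2) and $\sum_ir_i(X_i-m_n)=0$ we get

$$\frac{\nabla\ell(\theta_0)}{\sqrt n}=\frac1{\sqrt n}\sum_i\xi_i-\frac1{\sqrt n}\int(m_n-m)\,d\bar M,\qquad J(\theta_0)=\frac1n\int v\,d\bar N+\frac1n\int(v_n-v)\,d\bar N.$$

The first remainder has expected squared norm at most $\varepsilon_n$, and the second has expected norm at most $\varepsilon_n$. This proves the score expansion. Together with the law of large numbers, it also gives $J(\theta_0)\xrightarrow{p}\Sigma$.

For uniformity we compare weights, as in [9] and [8, Lemma 3.2]. Let $L_n=\max_{i\le n}\sup_{t\le C_i\wedge\tau}\|X_i(t)\|$. By (4.2) and the union bound, $\kappa_n:=2KL_n/\sqrt n=o_p(1)$. Moving from $\theta_0$ to a point $\theta$ of the given ball multiplies each normalized weight by a factor between $e^{-\kappa_n}$ and $e^{\kappa_n}$. The variance of numbers $x_i$ under weights $\pi_i$ is $\min_a\sum_i\pi_i(x_i-a)^2$, so (2.2) gives
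$$e^{-\kappa_n}J(\theta_0)\preceq J(\theta)\preceq e^{\kappa_n}J(\theta_0).$$
The uniform convergence follows. ∎

Under independent censoring, let $\Omega$ be the matrix $\Sigma$ of (2.3). Under dependent censoring, write $m_c,\eta_i,D$ for the quantities $m,\xi_i,\Sigma$ of the first model in (2.4). Keep the notation $r_i,m,\xi_i,\Sigma,J$ for the second model, partitioned according to $(\beta,\gamma)$, and put $\Omega=\Sigma_{\beta\beta}$ and $B=\Sigma_{\beta\gamma}$.

**Proposition 4.1** (1) Under independent censoring, suppose that $Z^*$ satisfies (4.2) and $\Omega$ is nonsingular. Then (A) and (B) hold with $\Gamma=\Omega$.

(2) Under dependent censoring, suppose that $Z^*$ and $Z$ satisfy (4.2) and that $\Omega$ and $D$ are nonsingular. Then (A) and (B) hold with $\Gamma=\Omega-BD^{-1}B'$.

**Proof** Part (1) follows from Lemma 4.1 and the central limit theorem.

For part (2), the same reasoning shows that $\ell(\gamma;N^c,Z)$ satisfies the hypotheses of Lemma 3.1. Thus $\hat\gamma$ exists with probability tending to 1, and
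$$\sqrt n(\hat\gamma-\gamma_0)=D^{-1}n^{-1/2}\sum_i\eta_i+o_p(1).$$
Since $\mathcal I(\beta)=J_{\beta\beta}(\beta,\hat\gamma)$, Lemma 4.1 gives (B). Integrating $J_{\beta\gamma}(\beta_0,\cdot)$ along the segment from $\gamma_0$ to $\hat\gamma$ gives

$$W_n=n^{-1/2}\sum_i(\xi_{i\beta}-BD^{-1}\eta_i)+o_p(1).$$

Every jump of $N_1$ is a jump of $N_1^c$, so by (4.1),

$$E(\xi_{1\beta}\eta_1')=\int E\{r_1(-Z_1^*-m_\beta)(Z_1-m_c)'\}\,dH_0=B.$$

The last equality holds because $E\{r_1(-Z_1^*-m_\beta)\}=0$, which allows $m_c$ to be replaced by $m_\gamma$. Each summand in the expansion of $W_n$ therefore has covariance $\Omega-2BD^{-1}B'+BD^{-1}B'=\Gamma$. The central limit theorem gives (A). ∎

## 5 An Example

Theorem 3.2 of [1] states the limit as $N(0,\Omega_{11}^{-1})$ under independent censoring. Under dependent censoring it states the limit as $N(0,V_{11})$, where $V=\Omega^{-1}\Gamma\Omega^{-1}$. This differs from (3.7) in two ways.

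First, for $q\ge1$ the mean in (3.7) vanishes only when $\lambda_0=0$. The proof in [1] also obtains this mean, so the condition $\lambda_0=0$ is missing only from the statement there.

Second, $V_{11}$ is the limiting covariance of the first block of the unpenalized estimator. It equals the covariance in (3.7) when $\Omega_{12}=0$. The following example shows that the two can differ.

Take $p=2$, $q=1$ and $\tau=\infty$. Let $A_1,A_2$ be independent Bernoulli$(1/2)$ variables. Given these, let $T$ and $C$ be independent with constant hazards $1+A_1$ and $e^{A_1}$. For a real number $a$, use the covariates

$$Z=P_a\begin{pmatrix}A_1\\A_2\end{pmatrix},\qquad P_a=\begin{pmatrix}1&0\\a&1\end{pmatrix}.$$

For every $a$, the model of Section 2.2 holds with $\beta_0=\gamma_0=(1,0)'$. Condition (4.2) holds because $Z$ is bounded and $EC^2<\infty$. The matrices $\Omega$ and $D$ are nonsingular because, at every $t>0$, the weighted laws of $Z$ charge the four vertices of a parallelogram. Hence Proposition 4.1 applies.

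We claim that $\Gamma$ is positive definite. Since $P(\delta=0\mid C,Z)>0$ almost surely, every $x\ne0$ satisfies

$$x'Dx=E\int\{x'(Z_1-m_c)\}^2dN_1^c>E\int\{x'(Z_1-m_c)\}^2dN_1\ge x'\Sigma_{\gamma\gamma}x.$$

Thus $D-\Sigma_{\gamma\gamma}$ and $\Omega$ are positive definite. As $\Sigma\succeq0$, the matrix

$$\begin{pmatrix}\Omega&B\\B'&D\end{pmatrix}=\Sigma+\begin{pmatrix}0&0\\0&D-\Sigma_{\gamma\gamma}\end{pmatrix}$$

is positive definite. Its Schur complement is $\Gamma$, which proves the claim. It follows that $V$ is positive definite too.

Now indicate the dependence on $a$ by a superscript. The definitions give $F^{(a)}=P_aF^{(0)}P_a'$ for $F=\Omega,B,D$, and hence for $F=\Gamma$. So the true limiting variance $\Gamma_{11}/\Omega_{11}^2$ does not depend on $a$. On the other hand, $V^{(a)}=(P_a^{-1})'V^{(0)}P_a^{-1}$, which gives

$$V_{11}^{(a)}=V_{11}^{(0)}-2aV_{12}^{(0)}+a^2V_{22}^{(0)},\qquad V_{22}^{(0)}>0.$$

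The two variances agree for at most two values of $a$. For every other value the covariance printed in [1] is incorrect, even when $\lambda_0=0$. The error arises only in the last step of the proof there, which has already reached the expansion (3.8).

## 6 Concluding Remarks

For fixed $p$, under (A), (B) and the tuning conditions of [1], the rate, sparsity and limit law of the adaptive Lasso all follow from inequality (3.4) and the KKT conditions. The rate and sparsity are exactly those stated in [1]. The printed limit law is not valid in general. Since limits in distribution are unique, Theorem 3.2 recovers it in every case where it is true under these assumptions.

Section 3 uses the survival model only through concavity, (A) and (B). The proof therefore applies to any smooth concave criterion with these properties, including the partial likelihood for right-censored data considered in [5].
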